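\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\on}{on}
\DeclareMathOperator{\up}{up}

\begin{document}

\title[Benign Landscapes in Saddle-Point Problems]{Benign Landscapes in Saddle-Point Problems:\\ The Cost of Having an Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent minimizes a non-convex loss at a linear rate if the loss satisfies the Polyak--\L ojasiewicz (PL) inequality. We determine what this property is worth in a zero-sum game in which both players have it, with condition numbers $\kappa_1$ and $\kappa_2$. We first show that every randomized first-order method needs $\Omega(\kappa_1\kappa_2)$ queries to halve the duality gap. This matches the best known algorithms up to logarithmic factors. We then show that tractability itself is fragile. If the PL inequalities hold up to an additive error $\delta$, a gap of order $\kappa\delta$ can be reached with $\widetilde O(\kappa^2)$ queries, but a constant-factor improvement takes $\exp(\Omega(\sqrt d))$ queries in dimension $d$. This is so even though an exact global saddle point exists and each player can compute $2\delta$-best responses by gradient descent.
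\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of single-agent deep learning rests on the observation that a non-convex loss can have a benign landscape. The most common way to quantify this is the Polyak--\L ojasiewicz (PL) inequality, which says that the gradient is large wherever the loss is far from its infimum. It holds on large regions for wide neural networks \cite{LZB22}. It guarantees that gradient descent converges in $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number \cite{KNS16}, and this rate is optimal \cite{YFL23}.

Adversarial training calls for a similar theory of saddle-point problems. Mertikopoulos et al.\ \cite{MLZ18} took a step in this direction by proving convergence of an extra-gradient method under \emph{coherence}, a condition based on the Minty variational inequality. Weaker conditions \cite{DDJ21} and polynomial-time algorithms \cite{AFSZ25} followed. Some assumption is needed, since general min-max problems are intractable \cite{DSZ21,BC26,BCCH26}. However, coherence constrains the two players' gradients \emph{jointly}. The single-agent theory offers something different: a guarantee for each player when the other one is frozen.

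The \emph{two-sided PL condition} of Yang, Kiyavash and He \cite{YKH20} assumes exactly this, and a close relative underlies policy gradient methods for stochastic games \cite{DFG20}. Under it, a saddle point can be found with $\widetilde O(\kappa_1\kappa_2^2)$ gradients \cite{YKH20}, later improved to $\widetilde O(\kappa_1\kappa_2)$ \cite{CYL22}; see also \cite{YOLH22,Lyap26}. The lower bounds that we know of are inherited from special cases. They are of order $\kappa_1+\kappa_2$ for minimization \cite{YFL23} and $\sqrt{\kappa_1\kappa_2}$ for strongly convex-concave problems \cite{ZHZ22}, up to logarithms. They leave open whether a game can be solved at the cost of its two individual problems. They also say nothing about landscapes that are benign only up to a small error.

We answer both questions. Our first result is that the individual costs \emph{multiply}: every randomized first-order method needs $\Omega(\kappa_1\kappa_2)$ queries (Theorem~\ref{thm:product}). Hence no use of optimism, momentum or memory can improve on nested loops by more than logarithmic factors. Our second result is that benign landscapes can coexist with \emph{exponential} hardness (Theorem~\ref{thm:exp}). An additive error $\delta$ in the PL inequality costs a single agent only $\delta$. In a game, every efficient method can be forced to lose order $\kappa\delta$, and this threshold is sharp up to a constant factor.

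Lower bounds for one-sided classes, such as non-convex--concave problems, interleave two chains of coordinates, so that one player has to wait while the other advances \cite{ZYG21,LTZJ21,PZL26}. The two-sided condition obstructs this approach, because a player whose gradient vanishes is already at a global best response. A waiting player must therefore see a gradient that is large but useless, at every point an algorithm can find and against every strategy of the opponent. Our main technical contribution is a game with this property. It uses three earlier ideas: hard Brouwer maps that follow a long path \cite{LS85,HPV89,Rub16}; the device of Bernasconi and Castiglioni \cite{BC26} of guessing an unknown multiplier with many copies of a gadget; and randomly rotated chains \cite{CDHS20}. We prove the versions that we need.

\section{Problem setup and preliminaries}

\subsection{Saddle-point problems}
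We study
\begin{equation}\tag{SP}\label{eq:SP}
\min_{x_1\in\R^d}\max_{x_2\in\R^d}f(x_1,x_2),
\end{equation}
where $\nabla f$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$. We write $\nabla_i$ for the gradient in $x_i$, and set
\[
\varphi(x_1)=\sup_{x_2}f(x_1,x_2),\qquad \psi(x_2)=\inf_{x_1}f(x_1,x_2),\qquad \Gap(x)=\varphi(x_1)-\psi(x_2).
\]
The duality gap is nonnegative and vanishes exactly at global saddle points.

A \emph{first-order method} chooses query points adaptively, receives $f$ and $\nabla f$ at each of them, and outputs a point. It may use randomness and unlimited computation. Its queries need not be bounded or lie in the span of past gradients.

\subsection{Benign landscapes}

\begin{definition}
Let $\kappa_i=L/\mu_i\ge1$ and $\delta\ge0$. We call \eqref{eq:SP} \emph{$(\kappa_1,\kappa_2)$-PL with slack $\delta$} if, for all $x$,
\begin{equation}\tag{PL}\label{eq:PL}
\begin{aligned}
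|\nabla_1f(x)|^2&\ge2\mu_1\,[f(x)-\psi(x_2)-\delta],\\
|\nabla_2f(x)|^2&\ge2\mu_2\,[\varphi(x_1)-f(x)-\delta].
\end{aligned}
\end{equation}
\end{definition}

For $\delta=0$ this is the condition of \cite{YKH20}. In general, a gradient step of size $1/L$ by player $i$ multiplies the corresponding bracket by at most $1-1/\kappa_i$, as long as it is positive. Each player thus finds a $(\delta+\varepsilon)$-best response at a linear rate, from any initialization and against any opponent.

\section{Nested gradient descent--ascent}

We begin with the benchmark that our lower bounds match. For $\delta=0$, the rate is due to \cite{CYL22}. The method and its analysis follow the proximal approach of \cite{CYL22,YOLH22}; we only add the dependence on the slack.

\subsection{The method}
By symmetry, assume $\kappa_1\le\kappa_2$. Fix a tolerance $\eta>0$ and let $\gamma=1/(14L)$. The method starts at the origin and runs in stages. A stage sets $\bar x_1$ to the current value of $x_1$, forms $F(x)=f(x)+L|x_1-\bar x_1|^2$, and repeats
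\begin{equation}\tag{NGDA}\label{eq:NGDA}
(x_1,x_2)\leftarrow\bigl(x_1-\gamma\nabla_1F(x),\;x_2+\tfrac\gamma4\nabla_2F(x)\bigr)
\end{equation}
until $|\nabla F(x)|^2\le\mu_2\eta$. If then $L|x_1-\bar x_1|^2\le4\eta$, the method outputs $x$. Otherwise it starts a new stage.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:PL} holds, $\Gap(0)\le\Delta$ and $0<\varepsilon\le\Delta$. With $\eta=\delta+\varepsilon/(20\kappa_1)$, the method outputs a point with $\Gap(x)\le\varepsilon+20\kappa_1\delta$ after $O\bigl(\kappa_1\kappa_2\log^2(2\kappa_2\Delta/\varepsilon)\bigr)$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Nesting the loops multiplies the condition numbers and amplifies the slack. We now show that both losses are unavoidable.

\section{Lower bounds}

In this section, $c,C,\kappa_0$ are positive absolute constants and $L,\Delta>0$ are arbitrary.

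\begin{theorem}\label{thm:product}
Let $\kappa_1,\kappa_2\ge\kappa_0$ and $d\ge C\kappa_1\kappa_2\log(\kappa_1\kappa_2)$. There is a distribution over $L$-smooth, $(\kappa_1,\kappa_2)$-PL problems with slack $0$ and $\Gap(0)\le\Delta$ such that every first-order method making at most $c\,\kappa_1\kappa_2$ queries outputs, with probability at least $0.9$, a point with $\Gap(x)>\Delta/2$.
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $\kappa\ge\kappa_0$ and $d\ge\kappa^2$. There is a distribution over $L$-smooth, $(\kappa,\kappa)$-PL problems with slack $C\Delta/\kappa$ and $\Gap(0)\le\Delta$ such that:
\begin{enumerate}
\item[a)] every problem has a global saddle point of norm at most $C\sqrt{\Delta/L}$;
\item[b)] every first-order method making at most $e^{c\sqrt d}$ queries outputs, with probability at least $0.9$, a point with $\Gap(x)>\Delta/2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:exp} needs no small accuracy parameter: $L$, $\Delta$ and $\kappa$ may stay fixed as $d$ grows. Combining the two results with Theorem~\ref{thm:upper} gives the following.

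\begin{corollary}
For condition numbers at least $\kappa_0$:
\begin{enumerate}
\item[a)] The dimension-free query complexity of two-sided PL problems is $\widetilde\Theta(\kappa_1\kappa_2)$.
\item[b)] In $(\kappa,\kappa)$-PL problems with slack $\delta>0$, a gap of $21\kappa\delta$ can be reached with $\widetilde O(\kappa^2)$ queries, whereas a gap of $\kappa\delta/(2C)$ requires $e^{c\sqrt d}$ queries when $d\ge\kappa^2$.
\end{enumerate}
\end{corollary}

\section{The hard games}\label{sec:game}

\subsection{Conventions}
From now on, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $c,C$ may change from line to line. A map is \emph{tame} if its values, its derivative and the Lipschitz constant of its derivative are $O(1)$. We often use that
\begin{equation}\label{eq:sqrt}
|\nabla g|\lesssim\sqrt g\qquad\text{if $g\ge0$ everywhere and $\nabla g$ is $O(1)$-Lipschitz.}
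\end{equation}

Fix a smooth ramp $\varrho$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, has positive derivative on $(0,1)$, and satisfies $\varrho(1/2)=1/2$. For $R\ge1$, let $\cut_R(x)=1-\varrho(|x|/R-1)$. Let $\clip_R$ be a smooth $1$-Lipschitz radial map into the ball of radius $2R$ that fixes the ball of radius $R$ and has an $O(1)$-Lipschitz Jacobian.

\subsection{Three ingredients}
The first ingredient is a map whose fixed point lies at the end of a long path. The function $\iota$ signals that the end has been reached. All three lemmas below are proved in Appendix~\ref{app:gadgets}.

\begin{lemma}\label{lem:brouwer}
Let $N\ge2$ and $e_1,\dots,e_N\in\{\pm n^{-1/2}\}^n$, with $|\ip{e_k}{e_l}|\le10^{-5}$ for $k\ne l$. There are tame maps $T\colon\R^n\to[-n^{-1/2},n^{-1/2}]^n$ and $\iota\colon\R^n\to[0,1]$, vanishing for $|q|\ge4$, such that:
\begin{enumerate}
\item[a)] For $|q|<2$, $\iota$ and each coordinate of $\sqrt n\,T$ are smooth functions of the \emph{readings} $\ip q{e_l}$. At each point, their first and second partial derivatives are $O(1)$ and involve only $O(1)$ readings.
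\item[b)] If $|q-T(q)|\le1/40$, then $\iota(q)=1$.
\item[c)] For $0\le k\le N-2$, there is a map $T^{[k]}$, defined from $e_1,\dots,e_{k+2}$ alone, such that $T=T^{[k]}$ and $\iota=0$ near every $q$ with $|q|>4$ or $\max_{l>k}\ip q{e_l}<1/20$.
\end{enumerate}
\end{lemma}

The second ingredient hides the critical point of an indefinite quadratic by a bounded perturbation.

\begin{lemma}\label{lem:hidden}
There are $n'=O(n^2)$, an absolute constant $c_0>0$, and tame functions $\Pi$ and $I\ge0$ of $\xi=(\xi_+,\xi_-)\in\R^{n'}\times\R^{n'}$, supported in a ball of radius $O(1)$, such that
\[
\bigl|\nabla\bigl(|\xi_+|^2-|\xi_-|^2+\Pi(\xi)\bigr)\bigr|+I(\xi)\ge c_0\qquad\text{for all }\xi.
\]
Both functions use $T$ and $\iota$ only through $O(n)$ evaluation points. These points are continuous functions of $\xi$ that do not involve the $e_l$, and $I(\xi)=0$ if $\iota$ vanishes at all of them.
\end{lemma}

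The third ingredient is a chain $z\in\R^A$ in which each link is guarded by a block of $M$ coordinates of $w\in\R^{A\times M}$. Here $M\ge8$ is a multiple of $4$. Given a scale $\sigma>0$, put $\hat z=z/\sigma$ and $\hat w=\sqrt M\,w/\sigma$, with $\hat z_0=\hat w_{l,0}=1$. Let $\on(y)=\varrho(4y-1)$ and $\up(y)=\varrho((y+2)/3)$. For $\lambda\in[0,1]$, define
\begin{align*}
y_l&=\lambda\on(\hat z_{l-1}),&
p_l&=\frac1M\sum_{m=1}^M\on(\hat w_{l,m-1})\up(\hat w_{l,m}),\\
h&=\sigma^2\sum_{l=1}^A\bigl[\tfrac12\varrho(2y_l)-p_l\bigr]_+^2,&
\bar G&=-\sigma^2\sum_{l=1}^A\varrho(2y_l-1)\up(\hat z_l),
\end{align*}
\[
G=\bar G-h-\sigma^2\sum_{l=1}^A\varrho(2y_l-1)\,(1-\up(\hat z_l))\,(1-\varrho(4p_l-1)).
\]
While $p_l\le1/4$, the last sum cancels the dependence of $G$ on $\up(\hat z_l)$. Let $W_z$ and $W_w$ be the squared distances of $z$ and $w$ to the boxes $\|\hat z\|_\infty\le1/2$ and $\|\hat w\|_\infty\le1/2$.

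\begin{lemma}\label{lem:chain}
If $A\sigma^2\le1$, then $G,\bar G,h$ are tame in $(\lambda,z,w)$ and vanish for $\lambda=0$. Moreover:
\begin{enumerate}
\item[a)] $G\le0$, $|G|+|\partial_\lambda G|\lesssim A\sigma^2$, and $h\le\bar G-G\lesssim h$.
\item[b)] For scalars $m_1\ge1$ and $m_2\ge0$, $|\nabla_w(-m_1G+m_2h+W_w)|^2\gtrsim h/M$.
\item[c)] If $\lambda=1$, $m_1\gtrsim1$ and $l$ is the first index with $\hat z_l<1/2$, then $\partial_{z_l}(m_1\bar G+W_z)\le-c\sigma$.
\end{enumerate}
\end{lemma}

\subsection{The construction}
Informally, each player has a stake $P_i$, and the loser of a pursuit game pays their stake to the winner. Either player can win by moving alone. A losing player stalls only at a critical point of an indefinite quadratic, which we hide with Lemma~\ref{lem:hidden}. To close the gap, the players must cancel their stakes, and the coordinates that do so are revealed only at the end of a chain.

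Write $j$ for the opponent of $i\in\{1,2\}$. The parameters are $\sigma_i,A_i,M_i$, and player $i$ controls
\[
a_i\in\R^n,\quad u_i,v_i,s_i\in\R^{n'},\quad t_i,r_i\in\R,\quad z_i\in\R^{A_i},\quad w_i\in\R^{A_j\times M_i}.
\]
We use small absolute constants $c_b,c_*,c_\varsigma$, chosen in this order in Appendix~\ref{app:PL}, and set $\nu=c_*/20$, $\rho=20/\nu$ and $\varsigma_i=c_\varsigma\sigma_i$.

\smallskip\noindent\emph{Stakes.}
Let $\upsilon_i=\varrho(1/2+t_i/(8\sigma_i))$ and
\[
Z_i=[t_i-\sigma_i]_+^2+[r_i-1]_+^2+\sigma_i^2\on(\hat z_{i,A_i})\,\upsilon_i,\qquad \lambda_i=1-\varrho(2Z_i-1).
\]
Let $G_i,\bar G_i,h_i$ be the chain functions with parameters $(\sigma_i,A_i,M_j)$, evaluated at $(\lambda_i,z_i,w_j)$, and put
\[
P_i=[3+G_i-Z_i]_+^2,\qquad\bar P_i=[3+\bar G_i-Z_i]_+^2,\qquad\Gamma=P_1+P_2.
\]
We require $A_i\sigma_i^2\le c_A$, where the constant $c_A$ is so small that $|G_i|\le0.01$ and $|\partial_\lambda G_i|\,|d\lambda_i/dZ_i|\le1/2$.

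\smallskip\noindent\emph{Pursuit.}
The variable $a_i$ tracks a target $\tau_i$, where $\tau_1=T(a_2)$ and $\tau_2=\clip_2(a_1)$. Put $\ell_j=5\iota(a_j)+5\varrho(Z_j-1)$ and
\[
Q_i=|a_i-\tau_i|^2+[\ell_j-1-r_i]_+^2+[r_i-3]_+^2,
\]
\[
B_i=\frac{Q_i}{1+Q_i},\qquad\pi_i=\frac{B_i}{B_1+B_2},\qquad k_i=\pi_i-\frac{B_i}4.
\]
The variable $s_i$ chases $v_j$. Choose a smooth $b\colon[0,\infty)\to[0,1)$ with derivative in $(0,1]$, such that $b(y)=y$ for $y\le1-c_b$ and $b(|\cdot|^2)$ is tame. With $\beta_i=b(|s_i-\clip_\rho(v_j)|^2)$, the degree to which player $i$ is losing is
\begin{equation}\label{eq:S}
S_i=\pi_i-\beta_jk_i+\beta_ik_j=(1-\beta_j)\pi_i+\tfrac14\beta_jB_i+\beta_ik_j.
\end{equation}
Note that $S_1+S_2=1$.

\smallskip\noindent\emph{Payments.}
Let $\vartheta$ be smooth, concave and nondecreasing, with $\vartheta(y)=2y$ on $[0,1/4]$ and $\vartheta=1$ on $[1,\infty)$. The function $\mathsf m(S,P)=S\,\vartheta(P/S)$, with $\mathsf m(0,P)=0$, is a soft minimum of $S$ and $P$. Put
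\[
\tilde S_i=\mathsf m(S_i,P_i),\qquad\theta_i=\frac{\tilde S_i}{\tilde S_1+\tilde S_2},\qquad\Theta_i=\Gamma\theta_i,
\]
with $\Theta_i=0$ when $\Gamma=0$.

\smallskip\noindent\emph{Private costs.}
Let $\mathcal C_i$ be the set of $(a_i,s_i,t_i,r_i)$ with $|a_i|\le4$, $|s_i|\le2\rho$, $t_i\in[-\sigma_i,3]$ and $r_i\in[-1,3]$. Put
\[
W_i=|u_i|^2+\nu|v_i|^2+\dist((a_i,s_i,t_i,r_i),\mathcal C_i)^2+W_{z_i}+W_{w_i}.
\]

\smallskip\noindent\emph{Perturbation.}
Fix constants $C_\Pi\ge\sup|\Pi|$ and $c_I>0$ with $c_I\sup|\nabla I|\le c_0/2$. With $K_i=\Gamma k_i$, define
\[
\xi_i=\frac1{\varsigma_i}\Bigl(u_i,\ \sqrt{K_i-\nu}\,\Bigl(v_i-\frac{K_is_j}{K_i-\nu}\Bigr)\Bigr),
\]
\[
E_i=\varsigma_i^2\,\varrho\Bigl(\frac{h_i}{\varsigma_i^2}\Bigr)\varrho\Bigl(\frac{k_i}\nu-2\Bigr)
\Bigl\{C_\Pi-\cut_\rho(v_i)\bigl[\Pi(\xi_i)-c_I\upsilon_iI(\xi_i)\bigr]+\upsilon_i\varrho(Z_j-1)\Bigr\}.
\]
Since $h_i>0$ implies $\Gamma>1$, the factor before the braces vanishes when $K_i<2\nu$, and there we set $E_i=0$.

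\smallskip\noindent\emph{The game.}
Finally, let
\begin{equation}\label{eq:game}
f=W_1-W_2+\Theta_1-P_2-E_1+E_2.
\end{equation}
We call this the \emph{exact game}. The \emph{slack game} is obtained by taking $\sigma_1=\sigma_2=\sigma$, deleting $z_i$, $w_i$ and the last term of $Z_i$, and setting $G_i=\bar G_i=0$ and $h_i=\sigma^2\lambda_i^2$.

\subsection{Landscape analysis}
The loss of player 1 is $f$ and that of player 2 is $-f$. Since $\Theta_1+\Theta_2=\Gamma$, the loss of player $i$ equals $D_i-W_j-\bar P_j$, where
\[
D_i=W_i+(\Theta_i-E_i)+(\bar P_j-P_j)+E_j.
\]
The terms $W_j$ and $\bar P_j$ do not depend on the variables of player $i$. The next proposition therefore gives \eqref{eq:PL}.

\begin{proposition}\label{prop:PL}
Suppose that $\sigma_1,\sigma_2$ are below a sufficiently small absolute constant. Then $\nabla f$ is $O(1)$-Lipschitz, $D_i-W_i$ is nonnegative and tame, and
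\[
|\nabla_iD_i|^2\ge
\begin{cases}
c\min\{\sigma_i^2,1/M_i\}\,D_i&\text{in the exact game},\\
c\,\sigma^2(D_i-C\sigma^2)&\text{in the slack game}.
\end{cases}
\]
\end{proposition}

We prove this in Appendix~\ref{app:PL}. Taking $A_i\asymp M_i\asymp\sigma_i^{-2}\asymp\kappa_i$ gives chains of total length $A_iM_j\asymp\kappa_1\kappa_2$. Appendix~\ref{app:hiding} randomizes the construction and deduces Theorems~\ref{thm:product} and~\ref{thm:exp}.

\section{Conclusions}

Guarantees on the players' individual landscapes carry over to the game at a price. Condition numbers multiply, and errors are amplified by a condition number unless one spends exponentially many queries. Faster or more robust guarantees for adversarial training must use more structure, such as a condition on how the players interact.

Some questions remain. We have not determined the logarithmic factors in the exact case, or whether $\sqrt d$ can be replaced by $d$ in Theorem~\ref{thm:exp}. Our games also have only Lipschitz gradients, so higher-order smoothness could change the rates.

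\appendix

\section{Convergence analysis of nested descent--ascent}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider one stage. The function $F$ is $3L$-smooth, and $L$-strongly convex in $x_1$. Hence $\Psi(x_2)=\min_{x_1}F(x_1,x_2)$ is $2L$-smooth and
\[
F-\Psi\le|\nabla_1F|^2/(2L),\qquad|\nabla_2F-\nabla\Psi|\le|\nabla_1F|.
\]
Let $\Phi=\inf_{x_1}\sup_{x_2}F$ and $V=\Phi+F-2\Psi$. Then $V$ is nonnegative and $7L$-smooth. Writing $g_i=|\nabla_iF|$, a step of \eqref{eq:NGDA} changes $V$ by at most
\[
-\gamma g_1^2+\tfrac\gamma4(2g_1g_2-g_2^2)+\tfrac\gamma4\bigl(g_1^2+\tfrac1{16}g_2^2\bigr)\le-\tfrac\gamma{10}|\nabla F|^2.
\]
Since $\Phi-F\le\varphi-f$, \eqref{eq:PL} gives $V\le\delta+|\nabla F|^2/\mu_2$. Until the stage ends, we thus have $V\le2|\nabla F|^2/\mu_2$, so $V$ contracts by the factor $1-\gamma\mu_2/20$. We also have $V\ge\gamma\mu_2\eta/10$ before every step. At the start of the stage $V\le2\Gap(x)$, so the stage takes $O(\kappa_2\log(2+\kappa_2\Gap(x)/\eta))$ queries.

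At the end of the stage, $\varphi-f\le3\eta/2$ and $F-\Psi\le\eta/2$. Put $q=L|x_1-\bar x_1|^2$. Using $\Psi\le\varphi(\bar x_1)$ and $|\nabla_1f|^2\le2L\eta+8Lq$, we obtain
\[
\varphi(x_1)+q\le\varphi(\bar x_1)+2\eta,\qquad\Gap(x)\le4\kappa_1(\eta+q).
\]
If $q\le4\eta$, the output has gap at most $20\kappa_1\eta$. Otherwise, $\varphi$ has decreased by at least $q/2\ge\max\{2\eta,\Gap(x)/(10\kappa_1)\}$. Since $0\le\varphi(x_1)-\sup\psi\le\Gap(x)$, there are $O(\kappa_1\log(2+\Delta/\eta))$ stages, and each starts with gap at most $10\kappa_1\Delta$. The bound follows.
\end{proof}

\section{Properties of the three ingredients}\label{app:gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:brouwer}]
Let $\varrho_{m,l}=\varrho(20\ip q{e_l}-m)$ and $\Lambda_m=\varrho(\sum_l\varrho_{m,l})$. Thus $\Lambda_m=0$ if all readings are at most $m/20$, and $\Lambda_m=1$ if one is at least $(m+1)/20$. Define weights
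\[
\omega_0=1-\Lambda_3,\quad\tilde\omega_0=1-\Lambda_4,\qquad\omega_l=\varrho_{2,l},\quad\tilde\omega_l=\varrho_{1,l}\quad(l\ge1).
\]
Then $\sum_{l\ge0}\omega_l\ge1$, and $\omega_l>0$ implies $\tilde\omega_l=1$. Put
\[
\bar l=\frac{\sum_{l\ge0}l\,\omega_l}{\sum_{l\ge0}\omega_l},\qquad
\chi=1-\varrho\Bigl(\sum_{l\ge0}\sum_{k\ge l+2}\tilde\omega_k\tilde\omega_l\Bigr),\qquad s=\bar l+4\Lambda_5-2.
\]
Let $e(s)=e_k+\varrho(s-k)(e_{k+1}-e_k)$ on $[k,k+1]$, extended by $e_1$ for $s\le1$ and by $e_N$ for $s\ge N$. Define
\[
T(q)=\cut_2(q)\,\chi\,e(s),\qquad\iota(q)=\cut_2(q)\,\varrho_{1,N}.
\]

If $|q|\le4$ and $m$ readings exceed $1/20$, then $(m/20)^2\le16(m+10^{-5}m^2)$, so $m=O(1)$. Only these readings contribute to derivatives. Where $\chi=0$, all derivatives of $\chi$ vanish. Where $\chi>0$, the indices with $\omega_l>0$ lie among two consecutive integers, so the derivatives of $\bar l$ are $O(1)$. This proves tameness and (a).

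For (c), define $T^{[k]}$ by omitting the readings with $l>k$. Then $s\le k+2$, so only $e_1,\dots,e_{k+2}$ occur.

For (b), note that $|q|<2$. Choose $1\le k<N$ such that the projection of $s$ onto $[1,N]$ lies in $[k,k+1]$. Every reading is within less than $1/20$ of the corresponding coefficient in $\chi e(s)$. Hence $\tilde\omega_l=0$ for $l\notin\{0,k,k+1\}$, and $\bar l\le k+1$.

Suppose that $\chi<1$. Then $\tilde\omega_0>0$ and $\tilde\omega_l>0$ for some $l\ge2$. The first fact gives $\Lambda_5=0$, so $s\le k-1$. By the choice of $k$, this forces $s<1$ and $T(q)=\chi e_1$, which contradicts the second fact.

So $\chi=1$, and some reading exceeds $6/20$. Then $\Lambda_3=\Lambda_5=1$, $\bar l\ge k$ and $s\ge k+2$. This forces $s>N$ and $T(q)=e_N$, so $\iota(q)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $J$ be a large constant integer and $\alpha=1/120$. We use \emph{gates} $(l,k)\in[n]\times[160]$. Each gate has \emph{cells} indexed by $m\in\{-J,\dots,J\}$, and each cell owns $n$ coordinates of $\xi_+$ and $n$ of $\xi_-$. In a cell, use the variables
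\[
p=\sqrt n(\xi_+-\xi_-),\qquad q=\sqrt n(\xi_++\xi_-)-mp.
\]
Then $|\xi_+|^2-|\xi_-|^2=\frac1n\sum_{\rm cells}(\ip pq+m|p|^2)$. With $g(p,q)=\cut_1(p)\ip p{T(q)}$, put
\begin{align*}
H_{lk}&=\sum_mg(p_{lkm},q_{lkm}),&
\mathsf{out}_{lk}&=\varrho\Bigl(\alpha^{-2}\sum_m|p_{lkm}|^2-1\Bigr),\\
y_l&=\frac1{\sqrt n}\Bigl(\frac1{80}\sum_k\mathsf{out}_{lk}-1\Bigr),&
\mathsf{in}_{lk}&=\varrho\bigl(80(1+\sqrt n\,T_l(y))-k+1\bigr),\\
\Pi_0&=-\frac1n\sum_{l,k}\mathsf{in}_{lk}H_{lk},&
I_0&=\iota(y)+\frac1n\sum_{\rm cells}\iota(q).
\end{align*}
The evaluation points are $y$, which has norm at most $1$, and the points $q$.

\emph{Tameness.} Move $\xi$ along a line at unit speed. If $\zeta_l$ is the speed of the cell variables with first index $l$, then $\sum_l\zeta_l^2\lesssim n$. The first two derivatives of $H_{lk}$ and $\sqrt n\,y_l$ are $O(\zeta_l)$ and $O(\zeta_l^2)$. The path vectors have entries $\pm n^{-1/2}$, so each reading of $y$ has first and second derivatives $O(1)$. By Lemma~\ref{lem:brouwer}(a), so do $\mathsf{in}_{lk}$ and $\iota(y)$. Averaging over $l$ shows that $\Pi_0$ and $I_0$ are tame.

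\emph{The multipliers.} Let $\Omega=|\xi_+|^2-|\xi_-|^2+\Pi_0$. The partial gradients of $n\Omega$ in the cell $(l,k,m)$ are
\begin{equation}\label{eq:cell}
\nabla_p(n\Omega)=q+2(m+\Lambda_{lk})p-\mathsf{in}_{lk}\nabla_pg,\qquad
\nabla_q(n\Omega)=p-\mathsf{in}_{lk}\nabla_qg.
\end{equation}
The scalar $\Lambda_{lk}$ comes from differentiating through $\mathsf{out}_{lk}$ and does not depend on $m$. By Lemma~\ref{lem:brouwer}(a), the derivative of any $\mathsf{in}$ with respect to any $\mathsf{out}$ is $O(1/n)$. Thus $|\Lambda_{lk}|\le\frac Cn\sum_{l',k'}|H_{l'k'}|$, with $C$ independent of $J$.

Suppose, for contradiction, that $|\nabla\Omega|+I_0<c_0$. Call $l$ \emph{good} if the squared norms of \eqref{eq:cell} over its cells sum to at most $\alpha^2$, and $\iota(q)<1$ in all of them. Up to constants depending on $J$, the sum of these squared norms over all cells is $n|\nabla\Omega|^2$. So, for $c_0$ small in terms of $J$, the fraction of bad indices is at most $\min\{1/J,160^{-2}\}$.

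If $l$ is good and $g\ne0$ in one of its cells, then $|p|\le2$ and $|q|\le4$, and \eqref{eq:cell} gives $|g|\le|p|\le C/|m+\Lambda_{lk}|$. Hence $|H_{lk}|\le C\log J$ for good $l$, while $|H_{lk}|\le CJ$ always. It follows that every $|\Lambda_{lk}|$ is at most $C\log J$. We fix $J$ so that this is at most $J$.

\emph{The gates.} Let $l$ be good. If $\mathsf{in}_{lk}=0$, the second equation in \eqref{eq:cell} gives $\sum_m|p_{lkm}|^2\le\alpha^2$, so $\mathsf{out}_{lk}=0$. If $\mathsf{in}_{lk}=1$, take a cell with $|m+\Lambda_{lk}|\le1/2$. If $|p|\le2\alpha$ in that cell, the first equation gives $|q-T(q)|\le3\alpha=1/40$ and hence $\iota(q)=1$, which is excluded. So $|p|>2\alpha$ and $\mathsf{out}_{lk}=1$.

Summing over $k$ gives $|y_l-T_l(y)|\le1/(80\sqrt n)$ for good $l$. For bad $l$ the difference is at most $2/\sqrt n$. Thus $|y-T(y)|\le1/40$ and $I_0\ge\iota(y)=1$, a contradiction.

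Finally, set $\Pi=\cut_R\cdot\,\Pi_0$ and $I=\cut_R\cdot\,I_0$. For a large constant $R$, the gradient of the quadratic exceeds $|\nabla\Pi|+1$ when $|\xi|\ge R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
As a function of $w_l/\sigma$, $p_l$ has gradient entries $O(M^{-1/2})$ and a tridiagonal Hessian with entries $O(1)$. Each summand of $G$, $\bar G$ and $h$ is therefore $\sigma^2$ times a tame function of $(\lambda,z_{l-1}/\sigma,z_l/\sigma,w_l/\sigma)$. Each coordinate of $(z,w)$ occurs for at most two values of $l$. This gives tameness and the bound on $|G|+|\partial_\lambda G|$. The signs and the case $\lambda=0$ are immediate. If $\varrho(2y_l-1)>0$, then $\varrho(2y_l)=1$. Together with $1-\varrho(4p-1)\lesssim[1/2-p]_+^2$, this completes (a).

For (b), suppose that $\Delta_l=\frac12\varrho(2y_l)-p_l>0$. Then $p_l<1/2$, so there is a first index $m$ with $\hat w_{l,m}<1/2$. Both $-G$ and $h$ are nonincreasing in $p_l$, and $\partial_{p_l}(-G)\le-2\sigma^2\Delta_l$. Since $\on$ and $\up$ are nondecreasing, the partial derivative in $w_{l,m}$ is at most
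\[
-\frac{2\sigma}{\sqrt M}\bigl(\Delta_l\up'(\hat w_{l,m})+[-1/2-\hat w_{l,m}]_+\bigr)\le-\frac{c\sigma\Delta_l}{\sqrt M}.
\]
Here we used $\up'\gtrsim1$ on $[-1,1/2]$. Squaring and summing over $l$ gives (b).

In (c) we have $y_l=1$, and in the same way the derivative is at most $-\sigma(m_1\up'(\hat z_l)+2[-1/2-\hat z_l]_+)\le-c\sigma$.
\end{proof}

\section{Landscape analysis of the hard games}\label{app:PL}

This appendix proves Proposition~\ref{prop:PL}.

\subsection{Basic estimates}
The functions $P_i$ and $\bar P_i$ are tame and take values in $[0,9]$. From the definitions and Lemma~\ref{lem:chain}(a),
\begin{equation}\label{eq:basic}
\begin{gathered}
h_i>0\Rightarrow Z_i<1,\qquad Z_i<2\Rightarrow P_i>1,\qquad 0\le\bar P_i-P_i\lesssim h_i,\\
P_i>0\Rightarrow Z_i,t_i,r_i<3,\qquad Z_j\ge2\Rightarrow\ell_j\ge5\Rightarrow B_i\ge1/3.
\end{gathered}
\end{equation}
If $Q_1,Q_2\le80^{-2}$, then $\tau_2=a_1$ and $|a_2-T(a_2)|\le1/40$. This gives $\ell_2\ge5$, contradicting \eqref{eq:basic}. Hence $B_1+B_2\gtrsim1$. It follows that $\pi_i,k_i,S_i$ are tame, with constants independent of $\rho$, and that
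\[
k_i\ge\pi_i/2\ge B_i/4,\qquad k_i\le\pi_i\lesssim B_i,\qquad B_i/4\le S_i\le1.
\]

The soft minimum satisfies $\mathsf m\asymp\min\{S,P\}$, and $\mathsf m=S$ for $P\ge S$. Its partial derivatives are bounded and nonnegative, and
\begin{equation}\label{eq:soft}
\mathsf m_S+\mathsf m_P\ge1/2,\qquad\mathsf m_S\ne0\Rightarrow S<4P,\qquad\mathsf m_P\ne0\Rightarrow P<S.
\end{equation}
We claim that $\Sigma=\tilde S_1+\tilde S_2\asymp\Gamma$. The upper bound is clear. For the lower bound, choose $j$ with $S_j\ge1/2$, so that $\tilde S_j\gtrsim P_j$. If $P_j\ge1$, we are done. Otherwise \eqref{eq:basic} gives $S_i\ge1/12$, so $\tilde S_i\gtrsim P_i$ as well. In particular, $\Theta_i\asymp\tilde S_i$.

For smoothness, let $g$ be a vector of $O(1)$ nonnegative functions with $O(1)$-Lipschitz gradients. Let $\Phi$ be positively $1$-homogeneous, and smooth away from $0$ on a closed cone containing the range of $g$. Its first and second derivatives are $O(1)$ and $O(1/|g|)$. By \eqref{eq:sqrt}, $\nabla(\Phi\circ g)$ is locally $O(1)$-Lipschitz where $g\ne0$, and it extends continuously by $0$ where $g=0$. Thus it is $O(1)$-Lipschitz everywhere. Applying this first to $\mathsf m$ and then to $\Gamma\tilde S_i/\Sigma$ shows that $\tilde S_i$ and $\Theta_i$ are tame.

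On the support of $E_i$ we have $K_i\ge2\nu$, and $v_i,s_j$ are bounded wherever the term involving $\xi_i$ is nonzero. The three factors multiplying $\varsigma_i^2$ are bounded, with first and second derivatives $O(1/\varsigma_i)$ and $O(1/\varsigma_i^2)$. For the first factor, this uses \eqref{eq:sqrt}. Hence $E_i$ is tame. Treating $\Gamma$, $h_i$ and $\upsilon_i$ as separate arguments,
\begin{equation}\label{eq:E}
\begin{gathered}
0\le E_i\lesssim\min\{\varsigma_i^2,h_i\},\qquad|\nabla E_i|+|\partial_\Gamma E_i|\lesssim\varsigma_i,\\
0\le\partial_{h_i}E_i\lesssim1,\qquad\partial_{\upsilon_i}E_i\ge0,
\end{gathered}
\end{equation}
with constants independent of $c_\varsigma$. Where $E_i>0$, we have $P_i>1$ and $k_i>2\nu$, so $\Theta_i\gtrsim1$. For small $\sigma_i$, this yields
\begin{equation}\label{eq:Esmall}
E_i\le\Theta_i/2,\qquad|\nabla E_i|\lesssim\sigma_i\sqrt{\Theta_i}.
\end{equation}
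This proves the first two assertions of the proposition.

\subsection{Reduction}
Fix a player, drop the index $i$, and mark the opponent's quantities with a prime. Gradients are taken in the fixed player's variables, and $d$ denotes a directional derivative.

We have $0\le D-W\lesssim\Theta+h'$ and $|\nabla W|^2\ge4\nu W$. If $W$ exceeds a large constant times $\Theta+h'$, then \eqref{eq:sqrt} gives $|\nabla D|^2\gtrsim W\gtrsim D$. Otherwise $D\lesssim\Theta+h'$. In the exact game, it therefore suffices to prove
\begin{equation}\label{eq:goal}
|\nabla D|^2\gtrsim\min\{\sigma^2,1/M\}\,(\Theta+h').
\end{equation}
In the slack game, it suffices to show at each point that $|\nabla D|^2\gtrsim\sigma^2(\Theta+h')$ or $\Theta+h'\lesssim\sigma^2$. If $\Gamma=0$, then $\Theta=h'=0$. So assume $\Gamma>0$.

\subsection{A winning player: $\theta\le c_*$}
We first show that
\begin{equation}\label{eq:win}
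|\nabla D|\ge c\sqrt\Theta-C\sqrt{h'}.
\end{equation}
We may assume $\Theta>0$, so $P>0$. Define three directions by their nonzero components:
\begin{align*}
X_a&:\quad\dot a=\tau-a,\quad\dot r=[\ell'-1-r]_+,\\
X_s&:\quad\dot s=\clip_\rho(v')-s,\\
X_t&:\quad\dot t=[t-\sigma]_+,\quad\dot r=[r-1]_+.
\end{align*}
Whenever $P>0$, we have $t,r<3$. Thus $|X_a|^2=Q$, $|X_t|\lesssim1$, and none of $W,B,\beta,P$ increases in any of these directions. If also $Z\ge1/2$, then $dZ\ge2(Z-\sigma^2)$ along $X_t$, and the choice of $c_A$ gives
\begin{equation}\label{eq:escape}
dP\le-c\sqrt P\qquad\text{along }X_t.
\end{equation}

Consider $X=\mathsf m_S(X_a+X_s)+\mathsf m_P\sqrt P\,X_t$. If $\mathsf m_P\ne0$, then $P\asymp\tilde S$ and $P<1$, so $Z\ge2$ and $dP\le-c\,\mathsf m_PP$ along $X$.

If $\mathsf m_S\ne0$, then $S\asymp\tilde S\lesssim c_*$. For small $c_*$, it follows that $B$ is small, $k'\asymp1$, $\beta$ is small, and $S\asymp|X_a|^2+|X_s|^2$. By \eqref{eq:S}, $S=UB+k'\beta$ with a tame coefficient $U\asymp1$. Hence $dS\le-c\,\mathsf m_SS+O(S|X|)$ along $X$.

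Together with \eqref{eq:soft}, these facts give $|X|^2\lesssim\tilde S$ and $d\tilde S\le-c\tilde S+O(\tilde S^{3/2})$. By \eqref{eq:sqrt}, $|\nabla(\Gamma/\Sigma)|\lesssim\Gamma^{-1/2}$. Since $\tilde S\asymp\theta\Gamma$, we obtain
\[
d\Theta\le-c\tilde S+O(\sqrt\theta\,\tilde S).
\]
The constants so far depend on $c_b$ but not on $\nu$ or $\rho$. We fix $c_*\le1/10$ so small that the preceding steps apply and $d\Theta\le-c\Theta$.

Along $X$, the term $\bar P'-P'$ is constant and $dW\le0$. Also $|\nabla E|\lesssim\sigma\sqrt\Theta$ and $|\nabla E'|\lesssim\sqrt{E'}\lesssim\sqrt{h'}$. This proves \eqref{eq:win} for small $\sigma$.

If $h'$ is at most a small constant times $\Theta$, then \eqref{eq:win} is enough. Otherwise $\Theta\lesssim h'$, which settles the slack game because $h'\le\sigma^2$. In the exact game, we may assume $h'>0$, so $P'>1$ and $\tilde S'=S'$ locally. Then $D$ depends on $w$ only through $W_w$, $P'$ and $h'$, with
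\[
\partial_{P'}D=\theta-1+O(\sigma+\sigma')\le-1/2,\qquad\partial_{G'}P'\ge2,\qquad\partial_{h'}D\ge0.
\]
Lemma~\ref{lem:chain}(b) gives $|\nabla_wD|^2\gtrsim h'/M$, and \eqref{eq:goal} follows.

\subsection{A player who is not winning: $\theta>c_*$}
Here $P\gtrsim\tilde S\gtrsim\Gamma\gtrsim\Theta+h'$. So it is enough to show that $|\nabla D|\gtrsim\sigma\sqrt P$ for small $\sigma,\sigma'$. If this fails, there is a sequence of games and points along which
\[
\sigma,\sigma'\to0,\qquad|\nabla D|=o(\sigma\sqrt P).
\]
We derive a contradiction in six steps. Note that $|\nabla E|+|\nabla E'|=o(\sqrt P)$, since these gradients vanish unless $\Gamma>1$. Regard $\Theta$ as a function of $(P,P',S)$, using $S'=1-S$. Then
\[
\partial_P\Theta\ge\theta>c_*,\qquad0\le\varpi:=\partial_S\Theta\lesssim1.
\]

\emph{Step 1: the term $\beta k'$ is negligible.} Along $X_s$, both $dW$ and $d\Theta=\varpi k'\,d\beta$ are nonpositive, so each is $o(\sqrt P\,|X_s|)$. Since $dW\le-2[|s|-2\rho]_+^2$, we get $|X_s|\lesssim1$. The derivative of $b$ is bounded below on bounded sets, so
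\begin{equation}\label{eq:seeker}
\varpi k'|X_s|=o(\sqrt P).
\end{equation}
We have $|\nabla(\beta k')|\lesssim k'|X_s|+\beta\sqrt{k'}$ and $\beta\le\min\{1,|X_s|\}$. If $P\le1$, then $k'\gtrsim1$ by \eqref{eq:basic}, so $\varpi\beta\sqrt{k'}\lesssim\varpi k'|X_s|$. If $P>1$, we use $\varpi\beta\sqrt{k'}\lesssim(\varpi k'|X_s|)^{1/2}$. In both cases,
\begin{equation}\label{eq:negl}
\varpi|\nabla(\beta k')|=o(\sqrt P).
\end{equation}

\emph{Step 2: $Z<1/2$.} Along $X_t$, $B$ does not increase and $B'$ does not decrease. So the first two terms on the right of \eqref{eq:S} do not increase. If $Z\ge1/2$, then \eqref{eq:escape} and \eqref{eq:negl} give $dD\le-c\sqrt P+o(\sqrt P)$, which is impossible. Thus $Z<1/2$, $P>1$ and $|\nabla D|=o(\sigma)$.

\emph{Step 3: $h>\varsigma^2$ and $\partial_\upsilon E=o(\sigma^2)$.} Locally, $\lambda=1$, and $D$ depends on $(t,z)$ only through $W$, $P$, and the arguments $h,\upsilon$ of $E$. By \eqref{eq:E}, $m_1:=2\sqrt P\,\partial_PD\asymp1$. In the expression
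\[
-\partial_tD=2[-\sigma-t]_++2m_1[t-\sigma]_++\bigl(m_1\sigma^2\on(\hat z_A)+\partial_\upsilon E\bigr)\frac{d\upsilon}{dt},
\]
all terms are nonnegative, so all are $o(\sigma)$. (The term with $\hat z_A$ is absent in the slack game.) Hence $|t|\le2\sigma$ and $d\upsilon/dt\gtrsim1/\sigma$. This gives $\partial_\upsilon E=o(\sigma^2)$ and, in the exact game, $\hat z_A<1/2$.

In the exact game, let $l$ be the first index with $\hat z_l<1/2$. By \eqref{eq:sqrt}, $|\nabla h|+|\nabla(\bar G-G)|\lesssim\sqrt h$. Since $Z$ is nondecreasing in $z_l$, Lemma~\ref{lem:chain}(c) gives $\partial_{z_l}D\le-c\sigma+O(\sqrt h)$. Hence $h\gtrsim\sigma^2$, with a constant independent of $c_\varsigma$. We fix $c_\varsigma<1$ so that this implies $h>\varsigma^2$. In the slack game, $h=\sigma^2>\varsigma^2$ directly.

\emph{Step 4: $\Theta=\Gamma S$ locally, and $k>3\nu$.} If $Z'\ge2$, then $k\ge1/12>3\nu$ by \eqref{eq:basic}. This gives $\partial_\upsilon E\ge\varsigma^2$, contradicting Step 3. So $P'>1$. Locally, we then have $\theta=S$ and $\varpi=\Gamma\in[2,18]$. By \eqref{eq:seeker}, $c_*<S\le\pi+o(1)$. Thus $k\ge\pi/2>3\nu$, and $Q\gtrsim1$.

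\emph{Step 5: $\beta'<1-c_b$.} Along $X_a$, \eqref{eq:S} and \eqref{eq:negl} give
\[
dD\le dW+\tfrac14\Gamma\beta'\,dB+\Gamma(1-\beta')\,d\pi+o(\sqrt Q).
\]
Here $dB=-2Q/(1+Q)^2$, $dW\le-2[\sqrt Q-18]_+^2$, and $|d\pi|\lesssim\sqrt{\pi Q}\lesssim Q$. If $\beta'\ge1/2$, it follows that
\[
dD\le-cQ+C(1-\beta')Q+o(\sqrt Q),
\]
where $c$ and $C$ do not depend on $c_b$, $c_*$ or $c_\varsigma$. We take $c_b=\min\{1/2,c/(2C)\}$. Since $Q\gtrsim1$ and $|dD|=o(\sqrt Q)$, the claim follows.

\emph{Step 6: the hidden critical point.} By Step 5, $\beta'=|s'-\clip_\rho(v)|^2<1$ locally. The function $E'$ does not depend on $(u,v)$, so
\[
\nabla_vD=2\nu v-K\nabla_v\beta'-\nabla_vE,\qquad K\le18,\qquad|\nabla_v\beta'|\le2.
\]
Hence $|v|\le19/\nu<\rho$. Locally, as a function of $(u,v)$, $D$ therefore equals $|u|^2+\nu|v|^2-K|v-s'|^2-E$ plus a constant. Completing the square and using Steps 3 and 4, we find
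\[
D=\text{const}+\varsigma^2\bigl(|\xi_+|^2-|\xi_-|^2+\Pi(\xi)-c_I\upsilon I(\xi)\bigr).
\]
The gradient of the bracket in $\xi$ is $o(1)$, because $|\nabla D|=o(\varsigma)$ and $K-\nu\asymp1$. Step 3 also gives $I(\xi)=o(1)$, because $\partial_\upsilon E\ge\varsigma^2c_II(\xi)$. Since $c_I|\nabla I|\le c_0/2$, this contradicts Lemma~\ref{lem:hidden}. The proof of Proposition~\ref{prop:PL} is complete. \qed

\section{Query complexity of the hard games}\label{app:hiding}

\subsection{A random embedding}
Take $n=\lfloor c\sqrt d\rfloor$, with $c$ so small that $d_0=d-n-3n'\ge d/2$. Draw $e_1,\dots,e_N$ independently and uniformly. Collect the coordinates $(t_i,r_i,z_i,w_i)$ in a vector $y_i\in\R^{H_i}$. Independently, draw uniformly random matrices $U_i\in\R^{d_0\times H_i}$ with orthonormal columns.

In \eqref{eq:game}, substitute $y_i=U_i^\top\clip_{2R}(Y_i)$ with $Y_i\in\R^{d_0}$, and add $V_1-V_2$, where $V_i=C_1[|Y_i|-R]_+^2$. Call the result $\tilde f$. Each player now has $d$ variables.

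\begin{lemma}\label{lem:embed}
For suitable constants $R$ and $C_1$, and whenever the $e_l$ satisfy the hypothesis of Lemma~\ref{lem:brouwer}, $\nabla\tilde f$ is $O(1)$-Lipschitz and $\tilde D_i=D_i+V_i$ satisfies the inequalities of Proposition~\ref{prop:PL}.
\end{lemma}

\begin{proof}
The part of $W$ that involves $y$ is the squared distance to a box contained in a ball of radius $O(1)$, and $D-W$ is tame. So we can choose $R\ge3$ with $\ip{\nabla_yD}y\ge0$ for $|y|\ge R/2$, and then $C_1\ge1$ with $|\nabla_yD|\le C_1R$ for $|y|\le4R$. The last bound gives smoothness. Since $|\nabla V|^2\ge4V$, it remains to show
\[
|\nabla_Y\tilde D|\gtrsim|\nabla_yD|+|\nabla V|.
\]
This is immediate for $|Y|\le R$. For $|Y|\ge2R$, it follows from $|\nabla V|\ge2|\nabla_yD|$. In between, $\nabla_Y\tilde D=U\nabla_yD+\nabla V$, where $\nabla V$ is a positive multiple of $Y$. If $|y|\ge R/2$, the two summands have a nonnegative inner product. Otherwise, the component of $\nabla V$ orthogonal to the range of $U$ has norm at least $|\nabla V|/2$. Either case gives the bound.
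\end{proof}

\subsection{What a query reveals}
In a chain with $A$ links and block length $M$, give $w_{l,m}$ the \emph{level} $(l-1)M/4+m$ and $z_l$ the level $lM/4$. Give $t_i$ and $r_i$ the level $\infty$. Columns of $U_i$ inherit the levels of their coordinates.

Call a coordinate \emph{dormant} if its absolute value is less than $\zeta$. Here $\zeta=\min_i\sigma_i/(4\sqrt{M_j})$ in the exact game and $\zeta=\sigma$ in the slack game. Fix an integer horizon $\mathcal T$, with $\mathcal T\le\min_iA_iM_j/4$ in the exact game, and let $N=4\mathcal T$.

\begin{lemma}\label{lem:level}
Let $1\le k\le\mathcal T$, and consider the formula \eqref{eq:game} with $\iota$ replaced by $0$. On the set where all coordinates of level at least $k$ are dormant, $Z_1=Z_2=0$ and the formula does not depend on coordinates of level greater than $k$.
\end{lemma}

\begin{proof}
Dormant coordinates do not contribute to $W_i$. Since $t_i$, $r_i$ and (if present) $z_{i,A_i}$ are dormant, $Z_i=\ell_i=0$. Thus $r_i$ does not affect $Q_i$, and the coefficient of $\upsilon_i$ in $E_i$ vanishes. It remains to consider $G$ and $h$.

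Let $w_{l,m}$ have level greater than $k$. If $m\ge2$, both it and its predecessor are dormant, so it does not affect $p_l$. If $m=1$, then $l\ge2$ and $z_{l-1}$ is dormant, so the $l$th summands of $G$ and $h$ vanish.

Let $z_l$ have level greater than $k$. Then $w_{l,m}$ is dormant for $m\ge M/4-1$, so $p_l<1/4$ and $\up(\hat z_l)$ cancels from $G$. Also $\on(\hat z_l)=0$. So $z_l$ affects neither $G$ nor $h$.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $H=\max_iH_i\le d_0/2$, and run any first-order method on $\tilde f$. Outside an event of probability
\begin{equation}\label{eq:prob}
O(\mathcal T^2n)\,e^{-cn}+O(\mathcal TH)\,e^{-cd\zeta^2},
\end{equation}
the $e_l$ satisfy the hypothesis of Lemma~\ref{lem:brouwer}, and $Z_i=\ell_i=0$ for both players at each of the first $\mathcal T$ queries.
\end{lemma}

\begin{proof}
Fix the method's random seed. Define $f^{[k]}$ by making four changes in the formula for $\tilde f$:
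\begin{itemize}
\item set the coordinates of level greater than $k$ to zero;
\item replace $\iota$ by $0$;
\item use $T^{[4k-4]}$ in $\tau_1$;
\item use $T^{[4k-2]}$ in $\Pi$.
\end{itemize}
This formula involves only $e_1,\dots,e_{4k}$ and the columns of level at most $k$.

Consider a simulated run in which the $k$th query is answered with $f^{[k]}$, or with zero if that answer is undefined. In this run, the $k$th query depends only on $e_1,\dots,e_{4k-4}$ and the columns of level less than $k$. The evaluation points of $\Pi$ at this query depend only on $e_1,\dots,e_{4k-2}$ and the matrices $U_i$. We require the following for all $k\le\mathcal T$:
\begin{enumerate}
\item[(i)] All coordinates of level at least $k$ are dormant at the $k$th query.
\item[(ii)] If $|a_i|\le4$, then $\ip{a_i}{e_l}<1/20$ for all $l>4k-4$.
\item[(iii)] Each evaluation point $q$ with $|q|\le4$ has $\ip q{e_l}<1/20$ for all $l>4k-2$.
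\end{enumerate}
Given the columns of level less than $k$, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d/4$. The clipped queries have norm $O(1)$. Concentration on the sphere therefore bounds the probability that (i) fails by the second term of \eqref{eq:prob}. In (ii) and (iii), $e_l$ is independent of the point it is tested against. Hoeffding's inequality bounds the probability that these conditions or near-orthogonality fail by the first term.

When all conditions hold, Lemmas~\ref{lem:brouwer}(c), \ref{lem:hidden} and \ref{lem:level} show that $\tilde f=f^{[k]}$ near the $k$th simulated query, and that $Z_i=\ell_i=0$ there. By induction, the real and simulated runs coincide.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorems~\ref{thm:product} and~\ref{thm:exp}]
We first estimate the gap. Suppose that $Z_1=\ell_1=0$. Let player 2 choose $a_2=\tau_2$ and $s_2=\clip_\rho(v_1)$, and set all other variables to zero. Then $W_2=V_2=S_2=0$, so $\Theta_1=\Gamma$ and $\tilde f\ge P_1-E_1\ge8.5$. The same argument applies with the players exchanged. Thus $\Gap\ge17$ at every point with $Z_i=\ell_i=0$ for both $i$. On the other hand, $\tilde f(0,x_2)\le P_1+E_2\le9.5$ for all $x_2$, and symmetrically for player 2. So $\Gap(0)\le19$.

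Let $L_0=O(1)$ bound the Lipschitz constant of $\nabla\tilde f$. The function
\[
x\mapsto\frac\Delta{19}\,\tilde f\Bigl(\sqrt{19L/(L_0\Delta)}\;x\Bigr)
\]
is $L$-smooth and has the same condition numbers. Its gaps and slack are those of $\tilde f$ times $\Delta/19$. We use this function, conditioned on near-orthogonality of the $e_l$, and count the method's output as one more query. It remains to choose the parameters so that \eqref{eq:PL} holds and \eqref{eq:prob} is at most $0.1$.

For Theorem~\ref{thm:product}, use the exact game with
\[
\sigma_i^2=C/\kappa_i,\qquad A_i=\lfloor c_A/\sigma_i^2\rfloor,\qquad M_i=4\lfloor1/(4\sigma_i^2)\rfloor.
\]
For $C$ large, and then $\kappa_0$ large, Lemma~\ref{lem:embed} gives \eqref{eq:PL} with slack $0$. Take $\mathcal T=\min_iA_iM_j/4\asymp\kappa_1\kappa_2$. Since $H\lesssim\kappa_1\kappa_2$ and $\zeta^{-2}\lesssim\kappa_1\kappa_2$, the assumption on $d$ gives $H\le d_0/2$ and makes \eqref{eq:prob} at most $0.1$.

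For Theorem~\ref{thm:exp}, use the slack game with $\sigma^2=C/\kappa$. Lemma~\ref{lem:embed} gives \eqref{eq:PL} with slack $O(\Delta/\kappa)$ after rescaling. Here $H=2$ and $d\zeta^2\gtrsim d/\kappa\ge\sqrt d\ge\kappa_0$. We may therefore take $\mathcal T=\lceil e^{c\sqrt d}\rceil+1$ for a small $c$, which proves (b).

For (a), let $x_i^*$ have $Y_i$ equal to three times the column of $U_i$ belonging to $t_i$, and all other variables zero. At $x_i^*$ we have $t_i=3$ and $W_i=V_i=P_i=\Theta_i=E_i=0$, whatever the opponent does. By \eqref{eq:Esmall}, $E_j\le\Theta_j=P_j$, so the loss of player $i$ is at most $0$. Hence
\[
\tilde f(x_1^*,x_2)\le0\le\tilde f(x_1,x_2^*)\qquad\text{for all }x_1,x_2.
\]
So $x^*$ is a global saddle point, and after rescaling its norm is $O(\sqrt{\Delta/L})$.
\end{proof}

\end{document}
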